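# A Regularized Newton Method with Correction for Degenerate Nonconvex Optimization with Real Powers and Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a regularized Newton method with correction for a nonconvex function that is bounded below and has a locally Lipschitz Hessian. The method converges globally, and under the local error bound it converges cubically with one correction per iteration. We then remove the error bound.

Suppose the function is definable on every ball from restricted analytic functions and arbitrary real powers. For almost every starting point, bounded iterates still converge Q-cubically. Eventually each iteration uses one Hessian, one factorization and a bounded number of corrections. The exponents need not be known or rational.

Now allow exponentials and logarithms. If the function is globally definable and the Lipschitz constant grows at most like a known power of the radius, then from almost every starting point gradient norm $\varepsilon$ is reached in $O(\log^4(1/\varepsilon))$ evaluations, even when the infimum is not attained. In an arbitrary o-minimal structure the bound is $O(\varepsilon^{-\delta})$ for every $\delta>0$. The constants depend on the function and the starting point. With exponentials, no deterministic method using boundedly many evaluations per iteration can guarantee an order above one.

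**Keywords:** regularized Newton method, nonconvex optimization, local error bound, cubic convergence, o-minimal structure, extrapolation

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is a $C^2$ function with gradient $g$ and Hessian $H$. Norms are Euclidean or spectral. We write

$$X=\{x: g(x)=0,\ H(x)\succeq0\},\qquad \Lambda(x)=\max\{0,-\lambda_{\min}(H(x))\}.$$

When $H$ may be singular or indefinite, the Newton system can be shifted by a multiple of the identity (Li et al., 2004; Ueda & Yamashita, 2010). Zhou and Chen (2013), for convex $f$, and Wang and Qin (2015), for nonconvex $f$, added a correction that reuses the shifted matrix. With its parameters set to one, the step of Wang and Qin from a point $y$ is

$$A=H(y)+(\Lambda(y)+\|g(y)\|)I,\quad d=-A^{-1}g(y),\quad \tilde d=-A^{-1}g(y+d),\quad y^+=y+d+\tilde d. \tag{2}$$

They prove cubic convergence when the iterates tend to a solution $x^*$ and a local error bound holds there. Their bound implies

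$$\|g(x)\|\ge\beta\,\mathrm{dist}(x,X)\quad\text{for all $x$ near $x^*$ and some }\beta>0. \tag{3}$$

Condition (3) is restrictive. For $f(x)=x^4$ it fails, and (2) gives $y^+/y\to46/81$ as $y\to0$.

What is known beyond (3)? Under (3), cubic regularization converges quadratically (Yue et al., 2019; Rebjock & Boumal, 2023). Under a Łojasiewicz inequality, its known rate is superlinear only for exponents below $2/3$, and is sublinear above $2/3$ (Zhou et al., 2018). See Lee and Wright (2026) for Hölderian error bounds. Tensor methods of sufficiently high order are superlinear at uniformly convex minimizers (Doikov & Nesterov, 2022; Welzel et al., 2025).

For polynomial and analytic equations, deflation (Leykin et al., 2006) and endgames (Morgan et al., 1992; Karapetyants et al., 2026) treat singular roots. Endgames rely on a Puiseux series, whose exponents have a common denominator. So do reparametrizations of central paths (Basu & Mohammad-Nezhad, 2023; Mohammad-Nezhad et al., 2026).

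This denominator can be exponentially large, and with irrational powers it does not exist. With exponentials there may be no power expansion and no Łojasiewicz exponent at all. The general guarantee is then $O(\varepsilon^{-3/2})$ evaluations (Nesterov & Polyak, 2006), which is optimal in the worst case (Carmon et al., 2020).

We give one algorithm that retains cubic convergence under (3) and also covers these cases. Let $\mathbb R_{\rm an}^{\mathbb R}$ be the structure generated by restricted analytic functions and all real powers. Let $\mathbb R_{\rm an,exp}$ be the larger one generated by restricted analytic functions and $\exp$. Assume that $f$ is bounded below and $H$ is locally Lipschitz.

* **Real powers (Theorem 3.2).** Let $f$ be definable in $\mathbb R_{\rm an}^{\mathbb R}$ on every ball. For almost every starting point, bounded iterates converge Q-cubically to a point of $X$. The number of corrections depends on how many exponents occur, and not on their denominators.
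* **Exponentials (Theorem 3.3).** Let $f$ be definable in $\mathbb R_{\rm an,exp}$, with a Lipschitz constant of $H$ that grows at most like a known power of the radius. For almost every starting point, $O(\log^4(1/\varepsilon))$ evaluations give $\|g\|\le\varepsilon$. No boundedness of the iterates is needed. In any o-minimal structure, $O(\varepsilon^{-\delta})$ evaluations suffice for every $\delta>0$.
* **A limit (Theorem 3.4).** In $\mathbb R_{\rm an,exp}$, no deterministic method with boundedly many evaluations per iteration guarantees an order above one, even for convex functions of one variable.

The algorithm follows the path of local minimizers of $f+\frac\mu2\|\cdot-a\|^2$ as $\mu\to0$. Using a generic $a$ goes back to the probability-one homotopies of Chow et al. (1978). Marteau-Ferey et al. (2019) follow such a path for convex self-concordant-type losses. Extrapolating to a singular endpoint is the idea of the endgames above, and fitting a linear recurrence to unknown exponentials is Prony's idea, in the vector form of Cabay and Jackson (1976). Our contribution is to combine these tools and prove the rates above.

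Section 2 states the algorithm and proves global convergence. Section 3 proves the rates and the lower bound. Section 4 concludes.

## 2. The Algorithm and Global Convergence

The following assumption is in force throughout. Arithmetic is exact.

**Assumption 2.1** $f$ is bounded below, and $H$ is Lipschitz continuous on bounded sets.

Fix the starting point $a$ and an integer $\kappa\ge7$. Put $\omega=6\kappa+1$, $\Delta=f(a)+1-\inf f$, and

$$F_\mu(x)=f(x)+\tfrac\mu2\|x-a\|^2,\qquad G_\mu(x)=g(x)+\mu(x-a).$$

We call $x$ *$\mu$-centered* if

$$\|G_\mu(x)\|\le\mu^\kappa,\qquad H(x)+\mu I\succeq-\mu^\kappa I,\qquad F_\mu(x)\le f(a)+1-\mu. \tag{4}$$

Such a point satisfies

$$\|x-a\|\le\sqrt{2\Delta/\mu},\qquad \|g(x)\|\le\mu^\kappa+\sqrt{2\Delta\mu}. \tag{5}$$

A trust region procedure produces centered points.

**Procedure 2.1** Start from $w$ with $F_\mu(w)\le f(a)+1-\mu$. While $w$ is not $\mu$-centered, minimize the quadratic Taylor model of $F_\mu$ at $w$ over balls of radius $r=1,\frac12,\frac14,\dots$. Move to the first minimizer whose actual reduction is at least half the predicted one.

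Next we describe the corrections. Let $x$ be $\mu$-centered, with $\mu\le1/4$ and $M=H(x)+\mu I\succ0$. Put

$$s=\log(1/\mu),\qquad h=s/\lceil s\mu^{-\kappa}\rceil\in[\mu^\kappa/2,\mu^\kappa],\qquad T_\nu(y)=y-M^{-1}G_\nu(y).$$

One application of $T_\nu$ is a *correction*. It costs one gradient and one solve with $M$.

The *data of order $N$* are obtained as follows. For $j=0,\dots,2N$, apply $T_\nu$ with $\nu=\mu e^{-jh}$ to $x$ exactly $J_N=2N(\kappa+1)+\omega$ times, and call the result $u_j$. Then set

$$v_i=h^{-i}\sum_{j=0}^i(-1)^{i-j}\binom ij u_j,\qquad i=0,\dots,2N. \tag{6}$$

When $N$ increases, earlier sequences of corrections are continued. Hence all orders up to $N$ together cost $(2N+1)J_N$ corrections.

For a real monic polynomial $P(t)=\sum_{j\le N}\pi_jt^j$ of degree $N$ and an integer $m\ge1$, define

$$R(P)=\Big(\sum_{i=0}^N\Big\|\sum_{j=0}^N\pi_jv_{i+j}\Big\|^2\Big)^{1/2},\qquad z(P,m)=\sum_{i<N}w_iv_i. \tag{7}$$

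Here $W(t)=\sum_{i<N}w_it^i$ is the remainder of $(1+ht)^m$ on division by $P$, which can be found by repeated squaring. Minimizing $R$ is a linear least squares problem. The point $z(P,m)$ predicts the path at $\mu e^{-mh}$.

**Algorithm 2.1**

Step 1. Set $\mu_0=1/4$ and $k=0$. Obtain a $\mu_0$-centered point $x_0$ from $a$ by Procedure 2.1.

Step 2. Put $x=x_k$, $\mu=\mu_k$, $s=\log(1/\mu)$ and $y=x$. Compute $y^+$ by (2). If

$$\Lambda(y)+\|y^+-y\|\le s\|g(y)\|,\qquad \|g(y^+)\|\le\min\{\tfrac12\|g(y)\|,\ s\|g(y)\|^3\}, \tag{8}$$

accept $y^+$, replace $y$ by $y^+$ and repeat. When (8) fails, return to $x$. Go to Step 3 if $M\succ0$, and to Step 5 otherwise.

Step 3. For $N=1,\dots,\lceil s\rceil$, compute the data of order $N$ and a monic $P$ of degree $N$ minimizing $R$. Leave this loop at the first $N$ with $R(P)\le s\mu^\omega$. If there is such an $N$ and $z(P,2s/h)$ is $\mu^3$-centered, take this point as $x_{k+1}$, set $\mu_{k+1}=\mu^3$ and go to Step 6.

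Step 4. Using the data of order $\lceil s\rceil$, test whether $z(t^N,m)$ is $\mu e^{-mh}$-centered, for $1\le N\le\lceil s\rceil$ and all powers of two $m$ with $1\le m\le1/h$. If some test succeeds, take a successful point with the largest $m$ as $x_{k+1}$, set $\mu_{k+1}=\mu e^{-mh}$ and go to Step 6.

Step 5. Set $\mu_{k+1}=\mu/2$ and obtain a $\mu_{k+1}$-centered point $x_{k+1}$ from $x$ by Procedure 2.1.

Step 6. Increase $k$ by one and go to Step 2.

The *iterates* are the points $x_k$ and the points accepted in Step 2, in the order produced. The algorithm stops if $g$ vanishes at $a$ or at an iterate. We assume from now on that it does not stop. One spectral decomposition of $H(x_k)$ serves both the first trial of Step 2 and all corrections in Steps 3 and 4.

**Lemma 2.1** Procedure 2.1 terminates.

Proof. Its points remain in a compact level set of $F_\mu$, and the last condition in (4) persists. At a point that is not centered, either $\|G_\mu\|>\mu^\kappa$ or $\nabla^2F_\mu$ has an eigenvalue below $-\mu^\kappa$. A step along $-G_\mu$ (Powell, 1975), or along the eigenvector, shows that the predicted reduction is at least $cr^2$ for $r\le1$. The model error is at most $Cr^3$. Both constants are uniform on the level set. So the accepted radii are bounded below, and each move lowers $F_\mu$ by a fixed amount. □

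**Lemma 2.2** If Step 2 repeats forever, the iterates converge Q-cubically to a point of $X$.

Proof. Let $y_j$ be the accepted points; $s$ is fixed. By (8), the gradient norms at least halve and $\|y_{j+1}-y_j\|\le s\|g(y_j)\|$. Thus $y_j\to x^*$, with $\|y_j-x^*\|\le2s\|g(y_j)\|$. Also $\Lambda(y_j)\to0$, so $x^*\in X$. Finally,

$$\|y_{j+1}-x^*\|\le2s^2\|g(y_j)\|^3=O(\|y_j-x^*\|^3).\qquad □$$

**Theorem 2.1** The gradient tends to zero along the iterates, and every accumulation point lies in $X$. The iterates are bounded if $\{f\le f(a)+1\}$ is bounded.

Proof. By Lemma 2.2 we may assume that $k\to\infty$. Since $\mu_{k+1}\le\mu_k\exp(-\mu_k^\kappa/2)$, we have $\mu_k\to0$. By (4) and (5), $g(x_k)\to0$, $\Lambda(x_k)\to0$ and $f(x_k)\le f(a)+1$. Points accepted in Step 2 of iteration $k$ have smaller gradient norm than $x_k$. Their distance from $x_k$ is at most $2\log(1/\mu_k)\|g(x_k)\|$, which tends to zero by (5). □

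## 3. Convergence Rates of Algorithm 2.1

### 3.1 Cubic Convergence under the Error Bound

We first recover the result of Wang and Qin (2015), without assuming that the whole sequence converges.

**Lemma 3.1** If (3) holds at $x^*\in X$, there is $C$ such that, for all $y\notin X$ near $x^*$,

$$\Lambda(y)+\|y^+-y\|\le C\|g(y)\|,\qquad\|g(y^+)\|\le C\|g(y)\|^3.$$

Proof. Put $e=\mathrm{dist}(y,X)$. Then $\|g(y)\|\asymp e$ and $\Lambda(y)=O(e)$. Since $A\succeq\|g(y)\|I$, we get $\|A^{-1}\|=O(1/e)$ and $\|A^{-1}H(y)\|=O(1)$.

Let $\|z-y\|=O(e)$, and let $\bar z$ be a nearest point of $X$ to $z$. Then

$$g(z)=H(y)(z-\bar z)+O(e\|z-\bar z\|).$$

So $p=-A^{-1}g(z)$ satisfies $\|p\|=O(\|z-\bar z\|)=O(\|g(z)\|)$, by (3). Moreover,

$$g(z+p)=-(\Lambda(y)+\|g(y)\|)p+O(e\|p\|)=O(e\|g(z)\|).$$

Apply these estimates to $z=y$ and then to $z=y+d$. □

**Theorem 3.1** If (3) holds at an accumulation point of the iterates, then Step 2 eventually repeats forever. The iterates therefore converge Q-cubically, with one correction per step.

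Proof. Suppose not. By the proof of Theorem 2.1, $\mu_k\to0$ and the given point $x^*$ is an accumulation point of $\{x_k\}$. Choose $r$ so that Lemma 3.1 applies and $C\|g\|^2\le1/2$ on $B(x^*,r)$. Choose $k$ with $\log(1/\mu_k)\ge C$ and $\|x_k-x^*\|+2C\|g(x_k)\|<r$. By induction, every trial in Step 2 satisfies (8) and stays in $B(x^*,r)$. This is a contradiction. □

### 3.2 The Regularization Path

We use the following standard facts on o-minimal structures over the real field (van den Dries, 1998; van den Dries & Miller, 1996).

* Derivatives of definable functions are definable. A definable function of one variable is monotone and $C^j$ near $0^+$ and near $+\infty$, for each $j$.
* Discrete definable sets are finite, with a uniform bound in definable families.
* Definable sets have finite decompositions into $C^1$ cells. Definable maps do not increase dimension, and boundaries of definable sets are Lebesgue null.

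Both $\mathbb R_{\rm an}^{\mathbb R}$ and $\mathbb R_{\rm an,exp}$ are o-minimal.

**Assumption 3.1** For an o-minimal structure $\mathfrak S$, one of the following holds.

(a) The restriction of $f$ to every closed ball is definable in $\mathfrak S$, and the iterates are bounded.

(b) $f$ is definable in $\mathfrak S$, and the Lipschitz constant of $H$ on $B(0,r)$ is $O(r^\ell)$ as $r\to\infty$, where $0\le\ell\le\kappa-7$.

In case (a), put $\ell=0$ and let $\Omega$ be a closed ball about the origin, of integer radius, that contains the unit ball about every iterate. In case (b), put $\Omega=R^n$. There are countably many possible $\Omega$, so we may discard a null set of starting points for each of them. Put $\Omega_\mu=\{x\in\Omega:\|x\|\le1/\mu\}$. Within distance one of $\Omega_\mu$, the Hessian has Lipschitz constant $O(\mu^{-\ell})$ and norm $O(\mu^{-\ell-1})$.

**Lemma 3.2** Let $\rho$ be definable near $0^+$, with $\rho=O(w)$. Suppose that $w>0$ and $w(\nu)\le Cw(\mu)$ for $\mu/2\le\nu\le2\mu$. Then $\mu^j\rho^{(j)}(\mu)=O(w(\mu))$ for each fixed $j$. The same holds at $+\infty$.

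Proof. Near the endpoint, $\rho'$ is monotone and of constant sign. Hence

$$\tfrac\mu2|\rho'(\mu)|\le|\rho(2\mu)-\rho(\mu)|+|\rho(\mu)-\rho(\mu/2)|=O(w(\mu)).$$

Repeat the argument with $\rho'$ and $w(\mu)/\mu$. □

The next lemma replaces the error bound. It is a quantitative form of Sard's theorem.

**Lemma 3.3** For almost every $a$ there is $c>0$ with the following property. If $0<\mu<c$, $x\in\Omega_\mu$ and $\|G_\mu(x)\|\le c\mu$, then every eigenvalue of $H(x)+\mu I$ has modulus at least $c\mu^2$.

Proof. Let $\Phi_\mu(x)=x+g(x)/\mu$, so that $D\Phi_\mu=(H+\mu I)/\mu$ and $G_\mu=\mu(\Phi_\mu-a)$. Define the definable function

$$\theta(a,\mu)=\min\big\{1,\ \inf\{\sigma_{\min}(D\Phi_\mu(x))/\mu:\ x\in\Omega_\mu,\ \Phi_\mu(x)=a\}\big\},$$

with $\inf\emptyset=\infty$. Fix a cube $B$ and $0<t<1$. The set $\{a\in B:\theta(a,\mu)<t\}$ equals $\Phi_\mu(E)$, where

$$E=\{x\in\Omega_\mu:\ \Phi_\mu(x)\in B,\ \sigma_{\min}(D\Phi_\mu(x))<t\mu\}.$$

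Let $K_{ij}$ be the cofactors of $D\Phi_\mu$. Every square matrix $Y$ satisfies $|\det Y|=\sigma_{\min}(Y)\|\mathrm{adj}\,Y\|$. Therefore

$$\mathrm{vol}\,\Phi_\mu(E)\le\int_E|\det D\Phi_\mu|\le t\mu\sum_{i,j}\int_E|K_{ij}|.$$

Now $K_{ij}$ is the Jacobian determinant of the map obtained from $\Phi_\mu$ by replacing its $i$-th component by the $j$-th coordinate of $x$. This map sends $E$ into a box of volume $O(1/\mu)$. The points of a fiber at which $K_{ij}\ne0$ are isolated, so their number in $\Omega_\mu$ is bounded independently of the fiber and of $\mu$. The area formula gives $\int_E|K_{ij}|=O(1/\mu)$. Thus $\mathrm{vol}\,\Phi_\mu(E)\le Ct$, uniformly in $\mu$.

The limit $\theta(a,0^+)$ exists by monotonicity. By Fatou's lemma, the set of $a\in B$ where it vanishes has volume at most $Ct$ for every $t$, and so is null. Hence almost every $a$ belongs to one of the definable sets

$$A_q=\{a:\theta(a,\mu)\ge1/q\text{ for all }0<\mu<1/q\},\qquad q=1,2,\dots$$

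Their boundaries are null, so almost every $a$ is interior to some $A_q$. Take $c\le1/q$ such that the closed ball $B(a,c)$ lies in $A_q$. If $\|G_\mu(x)\|\le c\mu$, then $\Phi_\mu(x)\in A_q$, and the claim follows. □

Fix such a point $a$. For each $\mu$, the set

$$\{x\in\Omega:G_\mu(x)=0,\ H(x)+\mu I\succ0\}$$

is discrete, hence finite. By cell decomposition, for small $\mu$ it consists of the values of finitely many continuous definable functions $b(\mu)$ with disjoint graphs. We call them *branches*. They are $C^1$ by the implicit function theorem. Since there are finitely many, the constants below can be taken independent of the branch.

Write $\hat b(t)=b(\mu e^{-t})$ and $\partial_h\hat b(t)=(\hat b(t+h)-\hat b(t))/h$.

**Lemma 3.4** Let $x=x_k$, and let $\mu=\mu_k$ be sufficiently small. Then $M\succ0$, and exactly one branch satisfies $\|x-b(\mu)\|\le\mu^{\kappa-3}$. For this branch,

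$$F_\nu(b(\nu))\le F_\mu(x)\quad\text{and}\quad\|b(\nu)-a\|\le\sqrt{2\Delta/\nu}\qquad(0<\nu\le\mu). \tag{9}$$

The data of any order $N\le\lceil s\rceil$ satisfy

$$\|v_i-\partial_h^i\hat b(0)\|\le\mu^\omega,\qquad i=0,\dots,2N. \tag{10}$$

Proof. By (5), $x\in\Omega_\mu$. Lemma 3.3 and (4) give $M\succeq c\mu^2I$.

Let $U$ be the closed ball of radius $\mu^{\kappa-3}$ about $x$, and let $|\nu-\mu|\le\mu^{\kappa+1/2}$. For $y\in U$ we have $\|H(y)+\nu I-M\|=O(\mu^{\kappa-3-\ell})=O(\mu^4)$. So $F_\nu$ has positive definite Hessian on $U$, and $\|DT_\nu\|\le\mu$ there. By (4) and (5),

$$\|T_\nu(x)-x\|\le\|M^{-1}\|\big(\mu^\kappa+|\nu-\mu|\,\|x-a\|\big)=O(\mu^{\kappa-2}).$$

Thus $T_\nu$ is a contraction of $U$ into itself. Its fixed point is the only zero of $G_\nu$ in $U$, and it depends continuously on $\nu$. Hence it equals $b(\nu)$ for a single branch $b$.

The point $b(\mu)$ minimizes $F_\mu$ on $U$, and $\frac d{d\nu}F_\nu(b(\nu))=\frac12\|b(\nu)-a\|^2\ge0$. Together with (4), this proves (9).

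For $j\le2\lceil s\rceil$, the parameter $\mu e^{-jh}$ lies within $\mu^{\kappa+1/2}$ of $\mu$. Hence $\|u_j-\hat b(jh)\|\le\mu^{J_N}$. Formula (6) multiplies this error by at most $(2/h)^i\le\mu^{-(\kappa+1)i}$, which gives (10). □

We say that $x_k$ *follows* the branch in Lemma 3.4.

**Lemma 3.5** Let $x_k$ follow $b$, with $\mu=\mu_k$ sufficiently small. If $0<\nu\le\mu e^{-h}$ and $\|z-b(\nu)\|\le\nu^{2\kappa}$, then $z$ is $\nu$-centered.

Proof. By (9), $b(\nu)\in\Omega_\nu$. On the segment from $b(\nu)$ to $z$, we have $\|G_\nu\|=O(\nu^{2\kappa-\ell-1})\le\nu^\kappa$. Also $H(z)+\nu I\succeq-O(\nu^{2\kappa-\ell})I\succeq-\nu^\kappa I$. Finally, by (9),

$$F_\nu(z)\le F_\nu(b(\nu))+\nu^{3\kappa}\le f(a)+1-\mu+\nu^{3\kappa}\le f(a)+1-\nu,$$

because $\mu-\nu\ge\mu^{\kappa+1}/4$. □

### 3.3 Cubic Convergence without the Error Bound

In this subsection, Assumption 3.1(a) holds with $\mathfrak S=\mathbb R_{\rm an}^{\mathbb R}$. Miller (1994) proved that a function definable in this structure is, near $0^+$, either zero or of the form

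$$\mu^{r_0}\varphi(\mu^{r_1},\dots,\mu^{r_d}),$$

with $\varphi$ analytic at the origin, $\varphi(0)\ne0$ and $r_1,\dots,r_d>0$. Every branch is bounded, so it has an expansion

$$b(\mu)=\sum_{l=1}^{N_b}c_l\mu^{\alpha_l}+\rho(\mu),\qquad 0\le\alpha_1<\dots<\alpha_{N_b}<\omega,\quad c_l\ne0,\quad\rho=O(\mu^\omega), \tag{11}$$

with $\rho$ definable.

The limit $x^*=b(0^+)$ lies in $X$, and $x^*\ne a$ because $g(a)\ne0$. Hence $\|g(b(\mu))\|=\mu\|b(\mu)-a\|\asymp\mu$. Since $g$ is locally Lipschitz, there are $c_*>0$ and $\gamma$ with

$$\|b(\mu)-x^*\|=c_*\mu^\gamma(1+o(1)),\qquad0<\gamma\le1. \tag{12}$$

In particular, $N_b\ge1$.

**Lemma 3.6** Let $x_k$ follow $b$, with $\mu=\mu_k$ sufficiently small. The loop in Step 3 ends at $N=N_b$, and

$$\|z(P,2s/h)-b(\mu^3)\|=O(s\mu^\omega).$$

Proof. Put $\lambda_l=(e^{-\alpha_lh}-1)/h$. These numbers tend to the distinct limits $-\alpha_l$, so all Vandermonde matrices formed from them have bounded inverses. An $i$-th difference quotient is an average of the $i$-th derivative. By (10), (11) and Lemma 3.2, the data of order $N\le N_b$ therefore satisfy

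$$v_i=\sum_lc_l\mu^{\alpha_l}\lambda_l^i+O(\mu^\omega),\qquad i\le2N. \tag{13}$$

Let $\|P\|\ge1$ be the norm of the coefficient vector of a monic $P$ of degree $N$. Then

$$\sum_j\pi_jv_{i+j}=\sum_lc_l\mu^{\alpha_l}P(\lambda_l)\lambda_l^i+O(\|P\|\mu^\omega),\qquad i\le N. \tag{14}$$

*Case (1): $N<N_b$.* Put $\alpha'=\alpha_{N+2}$, or $\alpha'=\omega$ if $N+1=N_b$. Move the terms with $l>N+1$ in (14) into the error, and invert the Vandermonde matrix. This gives

$$\mu^{\alpha_l}|P(\lambda_l)|\le C\big(R(P)+\|P\|\mu^{\alpha'}\big),\qquad l\le N+1.$$

Also $\|P\|\le C\max_{l\le N+1}|P(\lambda_l)|$. Hence

$$\|P\|\mu^{\alpha_{N+1}}\le C\big(R(P)+\|P\|\mu^{\alpha'}\big).$$

As $\alpha'>\alpha_{N+1}$ and $\omega>\alpha_{N+1}$, we obtain $R(P)\ge c'\mu^{\alpha_{N+1}}>s\mu^\omega$ for some $c'>0$. The loop continues.

*Case (2): $N=N_b$.* By (14), the polynomial $P_*=\prod_l(t-\lambda_l)$ has $R(P_*)=O(\mu^\omega)$. The minimizer $P$ satisfies the same bound, so the loop ends.

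Inverting (14) gives $|P(\lambda_l)|\le C\|P\|\mu^{\omega-\alpha_l}$. The polynomial $P-P_*$ has degree below $N$ and takes the values $P(\lambda_l)$ at the points $\lambda_l$. Thus $\|P-P_*\|\le C\|P\|\mu^{\omega-\alpha_N}$. It follows that $\|P\|$ is bounded and $P-P_*\to0$. Therefore $P$ has simple real roots $\tilde\lambda_l$, with

$$|\tilde\lambda_l-\lambda_l|=O(|P(\lambda_l)|)=O(\mu^{\omega-\alpha_l}). \tag{15}$$

Let $E(t)=(1+ht)^{2s/h}$. Since $\lambda_l\le0$ and $s\mu^{\omega-\alpha_l}\to0$, we have $E=O(1)$ and $E'=O(s)$ between $\lambda_l$ and $\tilde\lambda_l$. The remainder $W$ in (7) interpolates $E$ at the points $\tilde\lambda_l$, so its coefficients are bounded. By (15),

$$W(\lambda_l)=E(\lambda_l)+O(s\mu^{\omega-\alpha_l})=\mu^{2\alpha_l}+O(s\mu^{\omega-\alpha_l}).$$

Substituting (13) into (7), we conclude that

$$z(P,2s/h)=\sum_lc_l\mu^{\alpha_l}W(\lambda_l)+O(\mu^\omega)=b(\mu^3)+O(s\mu^\omega).\qquad □$$

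We must also show that Step 2 does not disturb the convergence. For this we use a dimension count of the kind common in generic semialgebraic optimization (Drusvyatskiy et al., 2016).

**Lemma 3.7** For almost every $a$, condition (3) holds at every $x^*\in X\cap\Omega$ for which $a-x^*\in\mathrm{range}\,H(x^*)$.

Proof. Split $X\cap\Omega$ into finitely many $C^1$ cells $S$, on each of which $H$ has constant rank $r_S$. Since $g=0$ on $S$, its tangent spaces lie in $\ker H$. So $\dim S+r_S\le n$. The set

$$\{x+w:x\in S,\ w\in\mathrm{range}\,H(x)\}$$

has dimension at most $\dim S+r_S$. Discard these null sets for all cells with $\dim S+r_S<n$.

For any remaining $a$, the point $x^*$ lies in a cell with $\dim S=n-r_S$. Let the columns of $V$ be an orthonormal basis of $\mathrm{range}\,H(x^*)$. The map $V^Tg$ is a submersion at $x^*$. Its zero set $Z$ is therefore locally a $C^1$ manifold of dimension $n-r_S$, and $\mathrm{dist}(x,Z)\le C\|V^Tg(x)\|$ near $x^*$. Since $S\subset Z$ has the same dimension, the two sets agree near $x^*$. As $S\subset X$, (3) follows. □

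**Theorem 3.2** Suppose that Assumption 2.1 holds and that $f$ is definable in $\mathbb R_{\rm an}^{\mathbb R}$ on every closed ball. For almost every starting point $a$, if the iterates are bounded, they converge Q-cubically to a point $x^*\in X$. More precisely, one of the following holds.

(i) Step 2 eventually repeats forever.

(ii) For all large $k$, the points $x_k$ follow one branch $b$, Step 2 rejects its first trial, and Step 3 succeeds. Each such iteration uses one Hessian, one spectral decomposition, one function value and $(2N_b+1)J_{N_b}+O(1)$ gradients. Moreover,

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|^3}=c_*^{-2}.$$

Proof. Take $a$ as in Lemmas 3.3 and 3.7. Lemma 2.2 covers (i), so suppose that $k\to\infty$. Then $\mu_k\to0$.

For large $k$, the point $x_k$ follows a branch $b$. By Lemma 3.6, the point predicted in Step 3 lies within $(\mu_k^3)^{2\kappa}$ of $b(\mu_k^3)$. By Lemma 3.5 it is accepted. By the uniqueness in Lemma 3.4, it follows $b$ again. Thus, for all large $k$,

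$$\mu_{k+1}=\mu_k^3,\qquad\|x_k-b(\mu_k)\|\le\mu_k^4.$$

Now (12) gives $\|x_k-x^*\|=c_*\mu_k^\gamma(1+o(1))$, and the stated limit follows.

It remains to examine Step 2. By Theorem 3.1, (3) fails at $x^*$. Lemma 3.7 then gives $w\in\ker H(x^*)$ with $w^T(a-x^*)\ne0$. Write $\mu=\mu_k$. By (4), both $\|g(x_k)\|$ and $|w^Tg(x_k)|$ are of exact order $\mu$.

If the first trial $y^+$ satisfied (8), then $\|y^+-x_k\|=O(s\mu)$ and $\|g(y^+)\|=O(s\mu^3)$. Since $H(x^*)w=0$, we would also have

$$|w^T(g(y^+)-g(x_k))|\le C\big(\|x_k-x^*\|+\|y^+-x_k\|\big)\|y^+-x_k\|=o(\mu).$$

These estimates contradict $|w^Tg(x_k)|\asymp\mu$ for large $k$. □

Theorem 3.2 covers analytic and semialgebraic functions, with any corank and with nonisolated solutions. It also covers functions that are not subanalytic.

For example, take $f=\sum_i|\xi_i|^{p_i}$ in coordinates $\xi_i$, with real $p_i\ge3$. The $i$-th coordinate of the branch is a power series in $\mu^{1/(p_i-1)}$, so $N_b\le\omega\sum_i(p_i-1)$. If all coordinates of $a$ are nonzero and the numbers $p_i-1$ are distinct primes, the common denominator of the exponents is their product. If instead some $p_i$ is irrational, there is no common denominator.

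### 3.4 Complexity in the Presence of Exponentials

In a general o-minimal structure, (11) can fail, and Step 4 supplies the progress. For $\mathbb R_{\rm an,exp}$ we use two published results.

* (Wilkie, 2016.) Every germ $v(T)$ at $+\infty$ that is definable in $\mathbb R_{\rm an,exp}$ and has polynomial growth can be written as $v=r+e$. Here $e=O(T^{-K})$ for every $K$, and $r$ has a definable holomorphic continuation to a right half-plane.
* (Cartwright's theorem; Hayman, 1994, Chapter 2.) If $\sum_ja_jz^j$ is holomorphic in the unit disc and takes each value at most $q$ times, then its modulus on $|z|\le1/2$ is at most $C_q\max_{0\le j\le q}|a_j|$.

**Lemma 3.8** Let $b=O(\mu^{-1/2})$ be definable in $\mathbb R_{\rm an,exp}$. For large $s$,

$$b(e^{-s})=\psi(s)+\eta(s),$$

where $\eta(s)=O(e^{-Ks^2})$ for every $K$, and $\psi$ extends holomorphically to $|\zeta-s|\le1/(20s)$ with $\|\psi(\zeta)\|\le Ce^s$.

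Proof. Work with one coordinate. Apply Wilkie's theorem to $v(T)=b(\exp(-\sqrt{\log T}))$, and put $\psi(\zeta)=r(e^{\zeta^2})$ and $\eta(s)=e(e^{s^2})$.

Let $T=e^{s^2}$. On the real axis, $r(T)=O(e^{\sqrt{\log T}})$. By Lemma 3.2, $T^jr^{(j)}(T)=O(e^s)$ for each fixed $j$.

If $r$ is constant, we are done. Otherwise its fibers are discrete and definable, so each has at most $q$ points for some $q$. Cartwright's theorem, applied to $z\mapsto r(T+Tz/2)$, gives $|r(Z)|=O(e^s)$ for $|Z-T|\le T/4$. This disc contains $e^{\zeta^2}$ whenever $|\zeta-s|\le1/(20s)$. □

**Theorem 3.3** Suppose that Assumption 2.1 holds. For almost every starting point, the following is true under Assumption 3.1. Let $\mathcal N(\varepsilon)$ be the total number of evaluations of $f$, $g$ and $H$ until an iterate satisfies $\|g\|\le\varepsilon$.

(i) $\mathcal N(\varepsilon)=O(\varepsilon^{-\delta})$ for every $\delta>0$.

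(ii) If $\mathfrak S=\mathbb R_{\rm an,exp}$, then $\mathcal N(\varepsilon)=O(\log^4(1/\varepsilon))$.

The constants depend on $f$, $a$, $\kappa$ and, in (i), on $\delta$.

Proof. If Step 2 repeats forever, both bounds follow from (8). Suppose that $k\to\infty$. For large $k$, the point $x_k$ follows a branch $b$, and $b=O(\mu^{-1/2})$ by (9). Write $s_k=\log(1/\mu_k)$.

The candidates in Step 4 are

$$z(t^N,m)=\sum_{i<N}\binom mih^iv_i,\qquad\text{where }\binom mih^i\le\frac1{i!}.$$

By (10), replacing $v_i$ by $\partial_h^i\hat b(0)$ changes a candidate by $O(\mu^\omega)$. For any $C^N$ function $u$, Newton's interpolation formula gives

$$\Big\|u(mh)-\sum_{i<N}\binom mih^i\partial_h^iu(0)\Big\|\le\frac{(mh)^N}{N!}\max_{[0,mh]}\|u^{(N)}\|. \tag{16}$$

Since $mh\le1$, Lemma 3.5 shows that a candidate passes its test if it lies within $O(\mu^{2\kappa+1})$ of $\hat b(mh)$ and $\mu$ is small.

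*Progress in case (i).* Fix $0<\delta'<1$ and an integer $N\ge(2\kappa+2)/\delta'$. Lemma 3.2 gives $\hat b^{(N)}=O(\mu^{-1/2})$ on $[0,1]$. Choose a power of two $m$ with $\mu^{\delta'}/2<mh\le\mu^{\delta'}$. By (16), this candidate passes. Whether Step 3 or Step 4 produces $x_{k+1}$, we obtain

$$s_{k+1}-s_k\ge\mu_k^{\delta'}/2\quad\text{for all large }k. \tag{17}$$

*Progress in case (ii).* Take $N=\lceil s\rceil$ and $\tau=e^{-2\kappa-2}/(40s)$. Choose a power of two $m$ with $\tau/2<mh\le\tau$. Split $\hat b(t)=\psi(s+t)+\eta(s+t)$ by Lemma 3.8. Cauchy's estimate and (16) bound the error due to $\psi$ by

$$Ce^s(40s\tau)^N=O(\mu^{2\kappa+1}).$$

The error due to $\eta$ is at most

$$C_K(2/h)^Ne^{-Ks^2}\le C_Ke^{(2\kappa+2-K)s^2},$$

which is negligible for $K=2\kappa+3$. So this candidate passes, and for some $c'>0$,

$$s_{k+1}-s_k\ge c'/s_k\quad\text{for all large }k. \tag{18}$$

*Counting evaluations.* In both cases Step 5 occurs only finitely often, and the initial iterations cost a constant. By (5), the target is reached once $\mu_k\le c''\varepsilon^2$, for some $c''>0$. Until then, $s_k=O(\log(1/\varepsilon))$.

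In each of these iterations, Step 2 makes $O(\log(1/\varepsilon))$ trials before it fails or reaches the target. Steps 3 and 4 use $O(s_k^2)$ corrections and $O(s_k^2)$ tests. So an iteration costs $O(\log^2(1/\varepsilon))$ evaluations.

By (17), there are $O(\varepsilon^{-2\delta'}\log(1/\varepsilon))$ iterations. Taking $\delta'<\delta/2$ proves (i). By (18), $s_k^2$ increases by at least $2c'$ per iteration, so there are $O(\log^2(1/\varepsilon))$ iterations. This proves (ii). □

Part (ii) applies, with $\kappa$ large enough, to the cross-entropy loss of a finite network with sigmoid, tanh or softplus activations on a finite data set. This loss is nonnegative and definable in $\mathbb R_{\rm an,exp}$, and its third derivatives grow polynomially. Its infimum need not be attained.

### 3.5 Exponentials Rule Out Cubic Convergence

We now show that the loss of cubic convergence between Theorems 3.2 and 3.3 is not a defect of this particular algorithm. The proof uses a resisting oracle (Nemirovsky & Yudin, 1983), arranged so that the limiting function is definable.

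**Theorem 3.4** Consider any deterministic method that queries points $z_1,z_2,\dots\in R$ and receives $f,f',f''$ at each. There is a convex function $f:R\to R$, definable in $\mathbb R_{\rm an,exp}$, with Lipschitz $f''$ and a unique minimizer $x^*$, such that $|f'(x)|\ge2|x-x^*|^2$ and

$$|z_k-x^*|\ge\exp(-Ck^2\log k)\qquad(k\ge2). \tag{19}$$

Here $C$ is an absolute constant.

Proof. *The family.* For $t>0$, let $w(t)=1/\log(e+1/t)\in(0,1)$. Consider functions with $f(\xi)=0$ and

$$f(\xi\pm t)=t^3\big(1+\varphi_\pm(w(t))\big), \tag{20}$$

where $\varphi_\pm$ are holomorphic on $|w|<3$, real on the real axis, and bounded by $\epsilon_0$. These functions are definable in $\mathbb R_{\rm an,exp}$.

The functions $(t\,d/dt)^jw$ are bounded for $j\le3$. By Cauchy's estimate, for a small absolute $\epsilon_0\le1$, the $j$-th derivative of the right side of (20) differs from that of $t^3$ by at most $t^{3-j}$, for $j\le3$. So $f$ is convex, $f''$ is Lipschitz, and $|f'(x)|\ge2|x-\xi|^2$.

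*Moving the minimizer.* Suppose that $k$ queries lie at distance at least $r$ from $\xi$, where $r\le1/10$. We move $\xi$ by a small amount $|\eta|\le r/4$ and preserve all answers.

On either side, a point at distance $t$ from the new center is at distance $t+\eta$ from the old one, with the appropriate sign of $\eta$. Write $w=w(t)$ and $v=1/t=e^{1/w}-e$. For $t\ge r/2$, the old function equals $t^3(1+\varphi(w)+E(w))$, where

$$E(w)=(1+\eta v)^3(1+\varphi(\tilde w))-1-\varphi(w),\qquad\frac1{\tilde w}=\frac1w+\log\Big(1-\frac{\eta v^2e^{-1/w}}{1+\eta v}\Big).$$

The queries correspond to nodes in $[w_0,1]$, where $w_0=w(r/2)\le1/2$. Put $\rho=w_0^2/2$. If a complex $w$ is within $\rho$ of some $w'\in[w_0,1]$, then $|1/w-1/w'|\le1$. Hence $|v|=O(1/r)$ and $|ve^{-1/w}|\le1+e$. When $|\eta|/r$ is below an absolute constant, $E$ is therefore holomorphic on this neighborhood, with $|\tilde w-w|=O(|\eta|/r)$ and $|E|\le C_1|\eta|/r$.

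Let $Q$ be the Hermite interpolant of $E$ that matches the value and two derivatives at each node. Its degree is less than $3k$; take $Q=0$ if there are no nodes. By Cauchy's estimate, the divided differences of order $j$ are at most $C_1(|\eta|/r)\rho^{-j}$. Newton's form then gives

$$\max_{|w|\le3}|Q(w)|\le C_1(|\eta|/r)(4/\rho)^{3k}. \tag{21}$$

Replace $\varphi$ by $\varphi+Q$ on each side. The function (20) with the new center has the same $f,f',f''$ at all $k$ queries.

*The construction.* Start with $\xi_0=0$, $\varphi_\pm=0$ and $r_0=1/10$. Put

$$\rho_k=w(r_k/2)^2/2,\qquad r_{k+1}=c_0\,2^{-k-1}(\rho_k/4)^{3k}r_k,$$

where $c_0\le\min\{1/4,\epsilon_0/C_1\}$ is a sufficiently small absolute constant.

When $z_{k+1}$ is queried, choose $\xi_{k+1}=\xi_k\pm r_{k+1}$ so that $|z_{k+1}-\xi_{k+1}|\ge r_{k+1}$. Update $\varphi_\pm$ as above, and answer with the new function. The earlier queries remain at distance at least $r_k-r_{k+1}\ge r_{k+1}$ from the center.

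By (21), the updates of each $\varphi_\pm$ have total size at most $\epsilon_0$. They converge uniformly, and $\xi_k\to x^*$ with $|x^*-\xi_k|\le r_k/3$. The limit has the form (20) and, by continuity, agrees with every answer. Moreover, $|z_k-x^*|\ge2r_k/3$.

Finally, $\sigma_k=\log(1/r_k)$ satisfies $\sigma_{k+1}\le\sigma_k+C(k+1)\log\sigma_k$. Using $\log\sigma_k\le\sqrt{\sigma_k}$ first gives $\sigma_k=O(k^4)$. Substituting this back gives $\sigma_k=O(k^2\log k)$, which proves (19). □

By (19), a deterministic method with boundedly many evaluations per iteration cannot guarantee an R-order above one on this class.

The comparison with Theorem 3.2 is not affected by exceptional starting points. For convex $f$ on $R$, Lemma 3.3 holds for every $a$, since $H+\mu\ge\mu$. Lemma 3.7 holds for every nonstationary $a$, since its hypothesis then forces $H(x^*)>0$. So for convex functions of one variable, Theorem 3.2 applies to every nonstationary starting point.

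## 4. Concluding Remarks

For functions built from analytic functions and real powers, cubic convergence of a regularized Newton method with correction does not need an error bound, provided that the starting point is generic and the iterates are bounded. With exponentials, no deterministic method can guarantee this rate at bounded cost per iteration. Under Assumption 3.1, the same algorithm nevertheless has polylogarithmic evaluation complexity from almost every starting point.

These results are asymptotic for a fixed function and assume exact arithmetic. At degenerate limits the method needs many more corrections than (2), and the limit is second-order stationary but need not be a minimizer. The lower bound in Theorem 3.4 is of order $\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}$, and we have not closed the gap between it and $O(\log^4(1/\varepsilon))$.
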